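# Stationary Conditional Random Fields Are Consistent on Chains but Not on Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a conditional random field with tied potentials and a universal kernel on a sliding window attains the Bayes error per label. On chains it does, for every stationary source with positive pair probabilities. On grids of any dimension $d\ge2$, with exact inference, it can fail for all window sizes at once. For binary labels and finite input alphabets, the worst ratio of its limiting error to the Bayes error is exactly 3. Finally, tree-reweighted inference restores consistency in every dimension, so the approximation can be asymptotically better than the exact method.

## 1 Introduction

Conditional Random Fields (CRFs) [Lafferty et al., 2001] are a standard tool for labeling sequences and images. Altun et al. [2004] and Lafferty et al. [2004] kernelized them. Altun et al. motivate the construction by a universal approximation theorem and observe that it extends Gaussian Process (GP) classification. They then tie the potentials across positions, let the kernel see a window of the input, and measure accuracy. A GP classifier with a universal kernel, applied to one window at a time, is consistent [Zhang, 2004], so its error approaches the Bayes error as the window grows. Does this survive when the labels are coupled?

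Earlier results do not decide the question. Nowak-Vila et al. [2019] show that the CRF loss with marginal decoding is calibrated for the Hamming loss. Their output space is fixed, and the excess loss is measured against arbitrary functions of the whole input. For a tied model this excess need not vanish. Sinn and Poupart [2011] treat growing chains, but assume a correct model and estimate its parameters. Wainwright [2006] shows the benefit of using one convex relaxation for both training and prediction, with exact inference as the ideal to be approached.

Here we show that the answer depends on the dimension. Chains are consistent, and so is the tree-reweighted CRF on any grid (Theorem 3). With exact inference on a grid, the limiting error for binary labels is at most $R^*(3-4R^*)$, where $R^*$ is the Bayes error (Theorem 5), and this bound is sharp (Theorem 10). For $d\ge3$, even i.i.d. inputs can produce the error $2R^*(1-R^*)$ familiar from the nearest neighbor rule [Cover and Hart, 1967] (Theorem 8). In the plane there is a source on which the method fails for all large grids (Theorem 12).

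The failures come from phase coexistence. Training places the model on a first-order transition, and irrelevant details of the input then select the phase. In the physics of disordered systems this selection is known as chaotic size dependence [Newman and Stein, 1992; Külske, 1997].

## 2 Stationary Conditional Random Fields

### 2.1 Model and Estimator

A *source* is a stationary random field $(X_t,Y_t)_{t\in\mathbb Z^d}$ with inputs in a compact metric space $\mathcal X$ and labels in a finite set $\mathcal Y$. Let $\tau_t$ be the shift and $\eta_t$ the law of $Y_t$ given all of $X$. The Bayes error is $R^*=1-\mathbf E\max_y\eta_0(y)$. The source is *positive* if, for each axis $i$, the law of $(Y_0,Y_{e_i})$ given $X$ almost surely has full support.

Let $\Lambda=\{1,\dots,n\}^d$, $N=n^d$ and $W=W_w=\{-w,\dots,w\}^d$. The model is $p_\theta(y|x)=\exp(\langle\Phi(x,y),\theta\rangle-g(\theta;x))$, where

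$$\langle\Phi(x,y),\theta\rangle=\sum_{t\in\Lambda}h(x_{t+W},y_t)+\sum_{i=1}^d\ \sum_{t,\,t+e_i\in\Lambda}J_i(y_t,y_{t+e_i}).\tag{1}$$

The function $h$ lies in the RKHS of a continuous kernel on $\mathcal X^W\times\mathcal Y$. The kernel is universal, meaning that the RKHS is dense in the continuous functions. The matrices $J_i$ are *centered*, that is, their row and column sums vanish. Away from the boundary, the omitted terms can be absorbed in $h$. We put $\|\theta\|^2=\|h\|^2+\sum_i\|J_i\|^2$. For $d=1$ this is the stationary chain of Altun et al. [2004, Section 5.2].

Given $m$ independent copies $(x^j,y^j)$ of $(X_{\Lambda+W},Y_\Lambda)$, the estimate $\hat\theta$ minimizes

$$\frac1m\sum_{j=1}^m l(\theta;x^j,y^j)+\frac\lambda2\|\theta\|^2,\qquad l(\theta;x,y)=\frac{g(\theta;x)-\langle\Phi(x,y),\theta\rangle}{N}.\tag{2}$$

This is the MAP estimate for a normal prior of variance $1/(\lambda mN)$. At each site we predict a label of largest marginal probability. Let $R(\theta)$ be the expected fraction of wrong labels on a fresh sample.

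All limits are taken with $w$ fixed, along any sequence for which

$$n\to\infty,\qquad\lambda\to0,\qquad\lambda m\to\infty,\qquad m/\log n\to\infty.\tag{3}$$

Write $\overline R(w)$ and $\underline R(w)$ for the upper and lower limits of $\mathbf ER(\hat\theta)$. The method is *consistent* if $\overline R(w)\to R^*$ as $w\to\infty$.

### 2.2 Tree-Reweighted Inference

A *pseudomarginal* $\pi$ assigns a law to every site and every edge of $\Lambda$, such that the edge laws have the site laws as marginals. On each axis-parallel line $T$ of $\Lambda$ it determines a Markov chain $\pi^T$. Let $\langle\pi,\theta\rangle$ be the expectation of (1), computed term by term. Following Wainwright et al. [2005], set

$$S(\pi)=\frac1d\sum_TH(\pi^T),\qquad \tilde g(\theta;x)=\max_\pi\ \big[\langle\pi,\theta\rangle+S(\pi)\big],$$

where $H$ is the entropy. The *tree-reweighted CRF* uses $\tilde g$ in place of $g$ in (2) and predicts from the maximizer $\pi^\theta$. For $d=1$ it is the exact CRF.

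**Lemma 1 (Gap Identity)** *Let $D(\pi\|\rho)=\frac1d\sum_T\mathrm{KL}(\pi^T\|\rho^T)$. The maximizer $\pi^\theta$ is unique and positive, and for every $\pi$,*
$$\tilde g(\theta;x)-\langle\pi,\theta\rangle-S(\pi)=D(\pi\|\pi^\theta).$$

**Proof** A Markov chain has maximal entropy among laws with its edge marginals. Hence mixing $\pi$ with an $\epsilon$-fraction of the uniform pseudomarginal lowers no $H(\pi^T)$ by more than $O(\epsilon)$. If $\pi^T$ has a zero, the mixing raises $H(\pi^T)$ by order at least $\epsilon\log(1/\epsilon)$. So any maximizer $\rho$ is positive. Now
$$\langle\pi,\theta\rangle+S(\pi)=\Big[\langle\pi,\theta\rangle-\frac1d\sum_T\mathbf E_{\pi^T}\log\rho^T\Big]-D(\pi\|\rho).$$
The bracket is linear in $\pi$, and $D(\cdot\|\rho)$ is stationary at $\rho$. By first-order optimality the bracket is constant, which gives the identity and uniqueness. ∎

## 3 Consistency

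The edge potentials in (1) ignore the input, so the model cannot represent the true pair probabilities. We compare it instead with a field that has the true site marginals and has the true pair probabilities on average.

**Lemma 2 (Couplings)** *For a matrix $A$ and positive laws $\zeta,\zeta'$ on $\mathcal Y$, let $\Pi_A(\zeta,\zeta')$ maximize $\langle A,P\rangle+H(P)$ over their couplings $P$. Then*
$$\Pi_A(\zeta,\zeta')(y,y')=\zeta(y)\zeta'(y')e^{c(y,y')},\qquad c(y,y')=A(y,y')+u(y)+v(y'),$$
*where $u,v$ are continuous in $(\zeta,\zeta')$ and bounded in terms of $A$ alone. For a positive source there are centered $A_i$ such that $\mathbf E\,\Pi_{A_i}(\eta_0,\eta_{e_i})$ is the law of $(Y_0,Y_{e_i})$.*

**Proof** The form and continuity are those of matrix scaling [Sinkhorn, 1967], with $u$ normalized to vanish at one label. The constraints $\sum_{y'}\zeta'(y')e^{c(y,y')}=1$ show that $u$ has oscillation at most $2\|A\|_\infty$. The same holds for $v$. Since $e^c$ has mean 1, we get $|c|\le6\|A\|_\infty$.

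Let $P_X$ be the law of $(Y_0,Y_{e_i})$ given $X$. On centered matrices define
$$G(A)=\mathbf E\max_P\ \big[\langle A,P-P_X\rangle+H(P)\big],$$
where $P$ ranges over couplings of $\eta_0$ and $\eta_{e_i}$. The choice $P=P_X+(\min P_X)A/\|A\|_\infty$ gives $G(A)\ge\|A\|\,\mathbf E\min P_X$, so $G$ attains its minimum. Its gradient is the centered matrix $\mathbf E[\Pi_A(\eta_0,\eta_{e_i})-P_X]$, which vanishes there. ∎

**Theorem 3 (Consistency)** *For every $d$ and every positive source, the tree-reweighted CRF satisfies*
$$\lim_{w\to\infty}\ \limsup\ \frac1N\sum_{t\in\Lambda}\mathbf E\big\|\pi^{\hat\theta}_t-\eta_t\big\|_1=0$$
*and is consistent. In particular, the exact CRF on a chain is consistent.*

**Proof** Let $\zeta_t=\zeta(\tau_tX)$ be a field of positive laws. Let $\pi[\zeta]$ have site laws $\zeta_t$ and edge laws $\Pi_{A_i}(\zeta_t,\zeta_{t+e_i})$. With $c_{st}$ the function from Lemma 2 on the edge $st$,

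$$\frac1d\sum_T\log\pi[\zeta]^T(y_T)=\sum_t\log\zeta_t(y_t)+\frac1d\sum_{st}c_{st}(y_s,y_t).\tag{4}$$

Put $\mathcal E(\zeta)=-\mathbf E\log\zeta_0(Y_0)-\frac1d\sum_i\mathbf E\,c_{0e_i}(Y_0,Y_{e_i})$ and $\pi^*=\pi[\eta]$.

Averaged over $X$, the field $\pi^*$ agrees with the source on every function of $(X,y_t)$ and on every function of two neighboring labels. Both (1) and (4) are sums of such functions. Thus $\mathbf ES(\pi^*)=N\mathcal E(\eta)+O(n^{d-1})$, and Lemma 1 gives, uniformly in $\theta$,

$$\mathbf E\,l(\theta)=\mathcal E(\eta)+\frac1N\mathbf ED(\pi^*\|\pi^\theta)+O(1/n).\tag{5}$$

*Approximation.* Approximate $\eta_0$ in probability by continuous functions of finitely many inputs, and mix these with a little of the uniform law. This yields positive continuous local $\zeta$ with $\mathbf E\,\mathrm{KL}(\eta_0\|\zeta_0)\to0$. By Lemma 2 and bounded convergence, $\mathcal E(\zeta)\to\mathcal E(\eta)$. For such a $\zeta$ take
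$$J_i=A_i/d,\qquad h=\log\zeta_0+\frac1d\sum_i\big[u_i(\zeta_0,\zeta_{e_i})+v_i(\zeta_{-e_i},\zeta_0)\big].$$
Then (1) and (4) differ by $O(n^{d-1})$ bounded terms. For the score (4) the value of $\tilde g$ is $\max_\pi[-D(\pi\|\pi[\zeta])]=0$. So these potentials have expected loss $\mathcal E(\zeta)+O(1/n)$. By universality, for each $\epsilon>0$ and all large $w$ the model contains a $\theta$, independent of $n$, with $\mathbf E\,l(\theta)\le\mathcal E(\eta)+\epsilon+O(1/n)$.

*Estimation.* The loss is convex and $\kappa$-Lipschitz in $\theta$, with $\kappa$ independent of $n$. For such losses [Shalev-Shwartz and Ben-David, 2014, Chapter 13],
$$\mathbf E\,l(\hat\theta)\le\mathbf E\,l(\theta)+\frac\lambda2\|\theta\|^2+\frac{4\kappa^2}{\lambda m}.$$
With (3) and (5) this gives $\limsup N^{-1}\mathbf ED(\pi^*\|\pi^{\hat\theta})\le\epsilon$.

*Marginals.* For an edge $st$ parallel to $e_1$, let $\Delta_{st}$ be the sum of the two conditional KL divergences of $\pi^*_{st}$ from $\pi^{\hat\theta}_{st}$, one for each direction of conditioning. The chain rule, run forward and backward along each line, gives $\sum\Delta_{st}\le2dD(\pi^*\|\pi^{\hat\theta})$.

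Write $r_t=\|\pi_t^{\hat\theta}-\eta_t\|_1$ and suppose $\min\pi^*_{st}\ge\delta$. Both transition kernels of $\pi^*_{st}$ then contract $\ell_1$ distances between laws by the factor $1-\delta$. By Pinsker's inequality, each of their rows is within $\sqrt{2\Delta_{st}/\delta}$ of the corresponding row for $\pi^{\hat\theta}_{st}$. Hence
$$r_t\le(1-\delta)r_s+\sqrt{2\Delta_{st}/\delta},$$
and the same holds with $s,t$ exchanged. Therefore $r_s\le\delta^{-3/2}\sqrt{2\Delta_{st}}$, and Jensen's inequality gives
$$\limsup\frac1N\sum_t\mathbf Er_t\le2\delta^{-3/2}\sqrt{d\epsilon}+2\,\mathbf P(\min\pi^*_{0e_1}<\delta).$$
Let $\epsilon\to0$ and then $\delta\to0$. Consistency follows because the excess error at $t$ is at most $\mathbf Er_t$. ∎

The source need not be Markov, mixing or ergodic. The proof rests on (4): whatever the couplings, local potentials can prescribe the site marginals.

## 4 Exact Inference on Grids

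From now on inference is exact, $\mathcal X$ is finite and $\mathcal Y=\{\pm1\}$. Up to terms free of the labels, the potentials are $y_th(x_{t+W})$ and $J_iy_sy_t$ with scalars $J_i$. We identify $\theta$ with the finite vector consisting of the $J_i$ and the values of $h$ on windows of positive probability. Minimizing (2) over the remaining directions leaves a quadratic penalty on this vector.

Let $M_t=M_t(x;\theta)$ be the mean of $y_t$ under the model, and let $\mu_t=\mathbf E[Y_t|X]$. The prediction is $\hat y_t=\operatorname{sign}M_t$. A bar denotes the average over $t\in\Lambda$, so that

$$R(\theta)=\tfrac12\big(1-\mathbf E\,\overline{\hat y_t\mu_t}\big),\qquad R^*=\tfrac12(1-\mathbf E|\mu_0|).\tag{6}$$

Of (3) we now need only $n\to\infty$, $\lambda\to0$ and $m/\log(n/\lambda)\to\infty$. The results below therefore also cover a prior of fixed variance.

### 4.1 An Upper Bound

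**Lemma 4 (Moment Matching)** *For every function $u$ on $\mathcal X^W$, $\ \mathbf E_X\,\overline{u(X_{t+W})M_t(X;\hat\theta)}\to\mathbf E\,u(X_W)Y_0$ in probability.*

**Proof** Comparison with $\theta=0$ gives $\|\hat\theta\|=O(\lambda^{-1/2})$. Differentiating (2) in the direction $u$ shows that the training averages of $\overline{uM_t}$ and $\overline{uY_t}$ differ by $O(\lambda\|\hat\theta\|)\to0$. The second average converges by the law of large numbers.

The function $\overline{uM_t}$ is bounded and $O(N)$-Lipschitz in a parameter of fixed dimension. Hoeffding's inequality on a net of size polynomial in $N/\lambda$ shows that its training average approaches its expectation uniformly on the ball containing $\hat\theta$. ∎

**Theorem 5 (Upper Bound)** *For every $d$ and every source, $\limsup_{w\to\infty}\overline R(w)\le R^*(3-4R^*)$.*

**Proof** Let $u_t=\mathbf E[Y_t|X_{t+W}]$. Checking the two possible signs gives $\hat y_tu_t\ge2M_tu_t-|u_t|$. By Lemma 4,
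$$\liminf\mathbf E\,\overline{\hat y_t\mu_t}\ge2\,\mathbf Eu_0^2-\mathbf E|u_0|-\mathbf E|u_0-\mu_0|.$$
As $w\to\infty$ the martingale $u_0$ tends to $\mu_0$. By Jensen's inequality, the limit of the right side is at least $2z^2-z$ with $z=1-2R^*$. Now use (6). ∎

### 4.2 Sources Between Two Phases

Let $X$ be ergodic and let $\theta^*=(h^*,J,\dots,J)$, where $J>0$ and $h^*$ depends on $x_0$ only. For each $x$ this defines an Ising ferromagnet on $\mathbb Z^d$. Let $\nu_x^\pm$ be its maximal and minimal Gibbs measures, with site means $\mu_t^\pm$. For $0<a<1$ put
$$\nu_x=\tfrac{1+a}2\,\nu_x^++\tfrac{1-a}2\,\nu_x^-.$$

**Lemma 6 (Two-Phase Sources)** *There is a positive ergodic source with input $X$ such that*

$$\mu_0=\tfrac{1+a}2\mu_0^++\tfrac{1-a}2\mu_0^-,\qquad\mathbf E\,Y_0Y_{e_i}=\mathbf E\,\nu_X(y_0y_{e_i})\quad(i=1,\dots,d).\tag{7}$$

*It is mixing if $X$ is i.i.d. For any source with input $X$ satisfying (7), and for every $w$, $\hat\theta\to\theta^*$ in probability.*

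**Proof** Convolve Gaussian white noise, independent of $X$, with a product of $d$ finitely supported filters of unit norm. This gives a standard Gaussian field $\xi$ whose neighbor correlations $\rho_1,\dots,\rho_d$ can be any numbers in $(-1,1)$. With $\mu_t$ as prescribed by (7), let $Y_t=1$ exactly when $\xi_t$ is below its $(1+\mu_t)/2$-quantile.

Then $\mathbf EY_0Y_{e_i}$ is a continuous function of $\rho_i$ alone. As $\rho_i\to\pm1$ it tends to the extreme values allowed by the site marginals. The target in (7) lies strictly between these, because the pair probabilities of $\nu_x$ are bounded below. So suitable $\rho_i$ exist. The source is positive, and it is a factor of the product of $X$ with an i.i.d. field. This gives ergodicity, and mixing when $X$ is i.i.d.

The last claim follows the classical argument for Gibbs fields (see Comets [1992]). By (7), the expected loss is the same as if the labels were drawn from $\nu_X$. Thus, up to a term free of $\theta$,
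$$N\,\mathbf E\,l(\theta)=\mathbf E\,\mathrm{KL}(\nu_X|_\Lambda\,\|\,p_\theta).$$
At $\theta^*$ the right side is $O(n^{d-1})$, since the two laws differ only in their boundary conditions.

Let $I$ be the set of sites in the interior of $\Lambda$ with even coordinate sum. Under both laws, their labels are independent given all other labels. By the chain rule, the right side is at least $|I|\,G(\theta)$. Here $G(\theta)$ is the expected divergence between the single-site conditional laws of $\theta^*$ and $\theta$. It is continuous. It vanishes only at $\theta^*$, because every configuration of neighbors has positive probability. Hence
$$\mathbf E\,l(\theta)-\mathbf E\,l(\theta^*)\ge\tfrac13G(\theta)-O(1/n)$$
for large $n$. On compact sets the convex objective (2) is uniformly close to $\mathbf E\,l$ in probability. So, with probability tending to 1, its minimizer lies inside any given sphere around $\theta^*$. ∎

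The labels may also be drawn from $\nu_X$ itself. That source need not be ergodic, but it has exactly the local conditional laws of the model. The error bounds below hold for it too, so they are not caused by misspecified potentials.

### 4.3 Independent Inputs

We use the phase transition of the random field Ising model at weak disorder and low temperature.

**Theorem 7 (Bricmont and Kupiainen [1988])** *Let $d\ge3$, let the $X_t$ be i.i.d., bounded and symmetric about 0, and let $h^*(x)=x_0$. Then $\mathbf E\mu_0^\pm\to\pm1$ as $J\to\infty$.*

Ding and Zhuang [2021] give a short proof for Gaussian fields. Besides symmetry, it uses the law of the field only in their Lemma 3.1. For bounded fields that lemma follows from McDiarmid's inequality.

**Theorem 8 (Nearest Neighbor Error)** *Let $d\ge3$, $0<r<1/2$ and $\epsilon>0$. There is a positive mixing source with i.i.d. inputs and $|R^*-r|\le\epsilon$ such that, for every $w$, both $\underline R(w)$ and $\overline R(w)$ are within $\epsilon$ of $2r(1-r)$.*

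**Proof** Let $X_t$ be uniform on $\{-K,\dots,K\}$ with $K\ge4/\epsilon$. Apply Lemma 6 with $h^*(x)=x_0$ and $a=1-2r$. By Theorem 7, we can choose $J$ so that $\mathbf E|\mu_0-a|\le\epsilon/2$. Then $|R^*-r|\le\epsilon/4$.

With probability tending to 1, the fitted $h$ satisfies $2|W|\,\|h-h^*\|_\infty\le1/2$. On this event, let $x'$ and $x$ differ only at $t\in\Lambda$. Then $p_{\hat\theta}(y|x')$ is proportional to $p_{\hat\theta}(y|x)\exp((x'_t-x_t)y_t+e(y))$ with $|e|\le1/2$. Hence

$$\big|\operatorname{artanh}M_t(x')-\operatorname{artanh}M_t(x)-(x_t'-x_t)\big|\le\tfrac12.\tag{8}$$

Fix the inputs off $t$, and let $c$ be the value of $\operatorname{artanh}M_t$ at $x_t=0$. Since $1-|\tanh z|\le2e^{-2|z|}$,
$$\mathbf E_{X_t}(1-|M_t|)\le\frac1{2K+1}\sum_{k\in\mathbb Z}2e^{1-2|c+k|}\le\frac4K.$$
So $\mathbf E|\hat y_t-M_t|\le4/K+o(1)$. Lemma 4 with $u=1$ now shows that $\mathbf E\,\overline{\hat y_t}$ is within $4/K+\epsilon/2+o(1)$ of $a$. Therefore $\mathbf E\,\overline{\hat y_t\mu_t}$ is within $2\epsilon+o(1)$ of $a^2$. Finally, use (6) and $(1-a^2)/2=2r(1-r)$. ∎

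For this source the constant prediction $+1$ is nearly optimal. The CRF is nearly certain of almost every label, so it can match the label frequencies only by predicting $-1$ on a fraction close to $r$ of them.

## 5 Balanced Inputs

In the plane, i.i.d. fields destroy phase coexistence [Aizenman and Wehr, 1990], so we need inputs with smaller fluctuations. Such inputs also give the worst case in every dimension.

For finite $V\subset\mathbb Z^d$, let $\partial V$ be the set of lattice edges with exactly one end in $V$. We call $X$ *balanced* if there are a constant $C_0$ and a shift-invariant set $\Omega$ of probability 1 such that

$$\Big|\sum_{t\in V}\big(F(\tau_tx)-\mathbf EF\big)\Big|\le C_0(k+1)^d\,\|F\|_\infty\,|\partial V|\tag{9}$$

for all $x\in\Omega$, all $V$, all $k$ and all functions $F$ of $x_{W_k}$. We may assume that every finite pattern occurring in $\Omega$ has positive probability.

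### 5.1 Rigidity

**Lemma 9 (Rigidity)** *Let $d\ge2$, let $X$ be balanced, let $h_0:\mathcal X\to[-1,1]$ have mean zero, and let $\delta>0$. There are $J>0$ and $b_0$ such that $\theta^*=(h_0+b_0,J,\dots,J)$ satisfies:*

*(a) $\pm\mu_0^\pm\ge1-\delta$ almost surely.*

*Moreover, for each $w$ there is a neighborhood of $\theta^*$ in which, for all large $n$ and all $x,x'\in\Omega$:*

*(b) $|M_s(x)-M_t(x)|\le\delta$ for all $s,t\in\Lambda$;*

*(c) if $\sum_{t\in\Lambda}(h_0(x_t)-h_0(x'_t))\ge n^{d-1}$, then $\min_tM_t(x)\ge1-\delta$ or $\max_tM_t(x')\le-1+\delta$.*

The proof uses the truncation method of Zahradník [1984]. Koukiou et al. [1988] applied contour methods to quasi-periodic interactions, and Borgs and Kotecký [1995] applied them to free boundaries. We need both features, with $J$ independent of the window.

**Proof** Constants $C$ depend only on $d$ and $C_0$. We fix a small $\epsilon$ and then a large $J$. We consider fields $H_t=h(x_{t+W})+b$ with $b\in\mathbb R$, with $h$ close to $h_0$, and with couplings $J_i\ge0.9J$ close to $J$.

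*Step 1: contours.* Let $Q$ be the union of the closed unit cubes centered in $\Lambda$. Given a labeling, mark the common face of any two neighboring cubes with different labels. A *contour* $\gamma$ is a connected component of the marked set, and $|\gamma|$ is its number of faces. A contour crosses an even number of edges of each lattice square. It is therefore itself the marked set of a labeling $\chi_\gamma$, unique up to sign. So labelings correspond two-to-one to families of disjoint contours.

The components of $Q\setminus\gamma$ are its *regions*, which we identify with their sets of sites. Call $\gamma$ *small* if one region has more than $N/2$ sites. We then set $\chi_\gamma=1$ on that region and call the other regions *interior*. Otherwise $\gamma$ is *large*.

Every $V\subset\Lambda$ has $|V|\le n|\partial V|$. Suppose $|V|\le N/2$ and $k$ edges of $\partial V$ lie within $\Lambda$. The isoperimetric inequality of the grid [Bollobás and Leader, 1991] gives $|V|\le nk$. A line of $\Lambda$ that meets $V$ either contains one of these $k$ edges or lies in $V$, so $|\partial V|\le(2d+3)k$. Summing over regions gives

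$$\sum_{V\text{ interior}}|\partial V|\le C|\gamma|\quad(\gamma\text{ small}),\qquad|\gamma|\ge n^{d-1}/2\quad(\gamma\text{ large}).\tag{10}$$

Suppose $\gamma'$ lies in an interior region $V$ of a small contour. The connected set $Q\setminus V$ lies in one region of $\gamma'$. So $\gamma'$ is small and its interior lies in $V$.

A *domain* is either an interior region of a small contour or a component of $Q$ minus a possibly empty family of disjoint large contours. By the preceding observation, a small contour in a domain has its interior in that domain.

*Step 2: weights.* For a domain $V$, let $Z^\pm(V)$ be the sum of $\exp(\sum_{t\in V}H_ty_t-2\sum_\gamma J(\gamma))$ over all families of disjoint small contours in $V$. Here $y=\pm\prod_\gamma\chi_\gamma$, and $J(\gamma)$ is the total coupling of the edges crossed by $\gamma$. The outermost contours of a family have disjoint interiors. Summing inside them and iterating gives

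$$Z^\pm(V)=e^{\pm\sum_{t\in V}H_t}\sum_{\text{families}}\prod_\gamma z^\pm(\gamma),\qquad z^\pm(\gamma)=e^{-2J(\gamma)}\prod_{V'}\frac{Z^\mp(V')}{Z^\pm(V')},\tag{11}$$

where $V'$ ranges over the interior regions on which $\chi_\gamma=-1$. The outermost contours have the same law in both representations. So $\gamma$ occurs as an outermost contour with probability at most $z^\pm(\gamma)$.

Define $\tilde Z^\pm(V)$ by the first formula in (11), with the weights $\min(z^\pm(\gamma),e^{-J|\gamma|})$. At most $C^k$ contours of size $k$ contain a given point. For large $J$, the cluster expansion [Kotecký and Preiss, 1986] therefore gives
$$\log\tilde Z^\pm(V)=\pm\sum_{t\in V}H_t+\sum_{\Gamma\text{ in }V}\varphi^\pm(\Gamma).$$
A cluster $\Gamma$ is a multiset of contours with connected union, and $|\Gamma|$ is its total size. The term $\varphi^\pm(\Gamma)$ is a fixed multiple of the product of its weights. It is bounded in absolute value by a number $\bar\varphi(\Gamma)$ depending only on $\Gamma$ and $J$, and $\sum_{\Gamma\ni q}\bar\varphi(\Gamma)e^{|\Gamma|}\le\epsilon$ for every point $q$.

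*Step 3: free energies.* Define the same objects in $\mathbb R^d$, with the bounded regions as interior. Anchor each cluster, in a translation-covariant way, at a site whose cube it meets. Let
$$f^\pm(x)=\pm H_0+\sum_{\Gamma\text{ anchored at }0}\varphi^\pm(\Gamma).$$
A cluster contributes equally to $\log\tilde Z^\pm(V)$ and to $\sum_{t\in V}f^\pm(\tau_tx)$, unless it meets a face dual to $\partial V$ or has $|\Gamma|\ge n$. The exceptions contribute at most $C\epsilon(|\partial V|+|V|e^{-n})\le C\epsilon|\partial V|$.

We now apply (9) to each term of $f^\pm$. At $(h,J_i)=(h_0,J)$, the term $\varphi^\pm(\Gamma)$ depends only on $x_{W_{|\Gamma|+1}}$. The cluster terms therefore contribute at most $C\epsilon|\partial V|$ in total.

For general $(h,J_i)$, the change in $\varphi^\pm(\Gamma)$ depends only on $x_{W_{|\Gamma|+1+w}}$ and is at most $2\bar\varphi(\Gamma)$. It tends to 0 as $(h,J_i)\to(h_0,J)$, uniformly in $x$ and $|b|\le1$. By dominated convergence, these changes and the term $h-h_0$ add at most $\epsilon|\partial V|$ in some neighborhood of $(h_0,J)$. Only this neighborhood depends on $w$. Within it, for $|b|\le1$,

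$$\Big|\log\tilde Z^\pm(V)\mp\sum_{t\in V}h_0(x_t)-|V|\,\mathbf Ef^\pm\Big|\le C\epsilon|\partial V|.\tag{12}$$

The difference $\mathbf Ef^+-\mathbf Ef^-$ is continuous in $b$ and within $C\epsilon$ of $2b$. So it vanishes at some $b_c=b_c(h,J_i)\in(-1,1)$. Let $f$ be the common value of $\mathbf Ef^\pm$ there, and put $b_0=b_c(h_0,J)$.

*Step 4: removing the truncation.* Let $b=b_c$, and suppose that no contour inside $\gamma$ has a truncated weight. Then $Z^\pm=\tilde Z^\pm$ on the interior regions of $\gamma$, and (9)–(12) give
$$z^\pm(\gamma)\le e^{(C-1.8J)|\gamma|}\le e^{-J|\gamma|}.$$
By induction no weight is truncated, so (12) holds for $Z^\pm$ at $b_c$.

Put $B=2dC_0+1$. Moving $b$ by at most $B/n$ changes $\log Z^\pm(V)$ by at most $B|\partial V|$. Hence, throughout the range $|b-b_c|\le B/n$,

$$\big|\log Z^\pm(V)-f|V|\big|\le C|\partial V|,\qquad z^\pm(\gamma)\le e^{-J|\gamma|}.\tag{13}$$

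*Step 5: marginals.* Let $b$ be in this range. The labelings with a prescribed nonempty family of large contours, of total size $k$, have weight at most $2\exp(fN-1.8Jk+C(k+n^{d-1}))$. The total weight is at least $\exp(fN-Cn^{d-1})$. By (10), such a family has probability at most $e^{-Jk}$. So large contours occur with probability at most
$$\exp\Big(\sum_{\gamma\text{ large}}e^{-J|\gamma|}\Big)-1\le\epsilon$$
for large $n$.

A small contour with $t$ in its interior passes within distance $C|\gamma|$ of $t$. This follows from (10), since for $d\ge2$ a connected set $V$ has diameter at most $C|\partial V|$. By (13), in the ensemble $Z^\pm(Q)$ we thus have $y_t=\pm1$ with probability at least $1-\epsilon$. With $L=\frac12\log(Z^+(Q)/Z^-(Q))$, we obtain
$$|M_t-\tanh L|\le4\epsilon,\qquad(1-2\epsilon)N\le\partial_bL\le N.$$
Together with (12) at $b_c$, the second bound gives

$$\Big|L-\sum_{t\in\Lambda}h_0(x_t)-(b-b_c)N\Big|\le C\epsilon\,n^{d-1}.\tag{14}$$

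Choose $\epsilon$ so that $8\epsilon\le\delta$ and $C\epsilon\le1/4$. Then (b) holds in this range. So does (c) for large $n$, because its hypothesis gives $L(x)-L(x')\ge n^{d-1}/2$.

At $b=b_c\pm B/n$, (9) and (14) give $\pm L\ge n^{d-1}/2$. Hence $\pm M_t\ge1-\delta$ for all $t$ and $x$. By the FKG inequality $M_t$ increases with $b$, so these bounds persist beyond the endpoints. Thus (b) and (c) hold for every $b$, in particular for $b_0$.

Finally, take $(h,J_i)=(h_0,J)$ and $b=b_0\pm B/n$, on boxes shifted so that they exhaust $\mathbb Z^d$. Weak limit points are Gibbs measures for $\theta^*$ whose means at the origin are within $\delta$ of $\pm1$. The extremality of $\nu^\pm_x$ gives (a). ∎

### 5.2 The Factor Three

**Theorem 10 (Sharpness)** *Let $d\ge2$, let $p\ge2$ be an integer, let $r=1/(2p)$ and let $\epsilon>0$. There is a positive ergodic source with $|R^*-r|\le\epsilon$ such that, along $n\equiv1\pmod p$,*
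$$\underline R(w)\ge r(3-4r)-\epsilon\qquad\text{for every }w.$$

**Proof** Let $\omega$ be uniform on $\mathbb Z/p$. Let $X_t=1$ if $t_1\equiv\omega\pmod p$, and $X_t=0$ otherwise. This input is balanced. Indeed, $V$ is a union of at most $|\partial V|/2$ segments in direction $e_1$, and $F-\mathbf EF$ sums to zero over each period.

Apply Lemma 9 with $h_0(x)=1/p-x$ and a small $\delta$. Then apply Lemma 6 with $a=1-1/p-4\delta$. By (a), $|\mu_t-a|\le\delta$. So the Bayes rule is $+1$ and $r\le R^*\le r+3\delta$.

Let $x'$ be the input with $\omega=1$. It has one more marked layer in $\Lambda$ than any other input $x$, so the hypothesis of (c) holds. By Lemmas 4 and 6, with probability tending to 1, both (b) and (c) hold at $\hat\theta$ and
$$\mathbf E_X\overline{M_t}\le a+2\delta=1-1/p-2\delta.$$

We claim that $M_t(x')<0$ for all $t$ on this event. Otherwise (c) gives $\overline{M_t(x)}\ge1-\delta$ for the other $p-1$ inputs. The display then forces $\overline{M_t(x')}\le-p\delta$. By (b), $M_t(x')\le-\delta$ for all $t$, a contradiction.

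So the CRF predicts $-1$ everywhere on an input of probability $2r$. Its excess error is at least $2r(a-\delta)\ge2r(1-2r)-3\delta$. Take $\delta\le\epsilon/3$. ∎

Letting $p\to\infty$ and using Theorem 5, the supremum of $\limsup_w\overline R(w)/R^*$ over sources and sequences (3) equals 3 in each dimension $d\ge2$. For $p=2$ the Bayes error is close to $1/4$, while the CRF does about as well as a coin.

### 5.3 The Plane

Theorem 10 uses grids whose side does not fit the period of the input. We now give a planar source on which the CRF fails for all large grids. Let $\alpha=(2^{1/3},4^{1/3})$, let $\omega$ be uniform on $\mathbb R/\mathbb Z$, and put

$$X_t=\operatorname{sign}\sin2\pi(\omega+t\cdot\alpha).\tag{15}$$

This field is ergodic. Below, $\|z\|$ is the distance from $z$ to the nearest integer.

**Lemma 11 (Quasi-Periodic Inputs)** *The field (15) is balanced.*

**Proof** A function of $x_{W_k}$ is a step function of $\omega$ with at most $2(2k+1)^2$ arcs. It therefore suffices to show $|\sum_{t\in V}\phi(t)|\le C|\partial V|$ for $\phi(t)=\mathbf 1_I(\omega+t\cdot\alpha)-|I|$, uniformly over arcs $I$.

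By the Erdős–Turán inequality, the sum of $\phi$ over a square of side $s$ is at most
$$C+C\sum_{k\le s^2}\frac1{k\|k\alpha_1\|\|k\alpha_2\|}$$
in absolute value. Since $1,\alpha_1,\alpha_2$ are algebraic and rationally independent, the theorem of Schmidt [1970] gives $k^{9/8}\|k\alpha_1\|\|k\alpha_2\|\ge c>0$.

Consider $2^j\le k<2^{j+1}$. Applied to differences, Schmidt's bound shows that an axis-parallel rectangle of area $A$ contains at most $1+CA2^{9j/8}$ of the points $k\alpha$ modulo 1. Sort these $k$ by the dyadic sizes of $\|k\alpha_1\|$ and $\|k\alpha_2\|$. There are $O((j+1)^2)$ nonempty classes, and each contributes $O(2^{j/8})$. So the sum over the square is $O(s^{1/2})$.

We pass from squares to general sets as in Laczkovich [1992] and Marks and Unger [2017]. Let $\phi_j(t)$ be the average of $\phi$ over $t+[0,2^j)^2$, so that $|\phi_j|\le C2^{-3j/2}$. The function $\phi_{j+1}$ is the average of the translates of $\phi_j$ by $\{0,2^j\}^2$. Hence
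$$\Big|\sum_{t\in V}(\phi_j-\phi_{j+1})(t)\Big|\le2^j\,|\partial V|\,\|\phi_j\|_\infty.$$
Summing over $j$ finishes the proof. ∎

**Theorem 12 (Inconsistency in the Plane)** *For $d=2$ there are a positive ergodic source and a constant $c>0$ such that $\underline R(w)\ge R^*+c$ for every $w$ and every sequence (3).*

**Proof** As $\omega$ moves, $X_t$ changes at the two points $\omega\equiv-t\cdot\alpha\pmod{1/2}$. For $t\ne0$, the difference between $t\cdot\alpha$ and the nearest integer is a nonzero cubic algebraic integer whose other conjugates are $O(|t|)$. Its norm is at least 1 in absolute value, so $\|t\cdot\alpha\|\ge c'|t|^{-2}$.

Thus, for $n\ge w$, the change points of the sites in $\Lambda+W$ are distinct. They cut the circle into arcs of length at least $c_1/n^2$, where $c_1\le1/2$ is an absolute constant.

Apply Lemma 9 with $h_0(x)=x$ and $\delta=c_1/8$, and then Lemma 6 with $a=c_1/4$. By (a),
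$$c_1/8\le\mu_t\le3c_1/8.$$
With probability tending to 1, both (8) and (b) hold at $\hat\theta$. Consider a change point of a site $t\in\Lambda$. The inputs on its two sides differ only at $t$, and they differ there by 2. By (8), on one side $|M_t|\ge\tanh(3/4)>0.6$. By (b), $|M_s|\ge1/2$ for all $s$ on that arc.

There are $2n^2$ such change points, hence at least $n^2$ such arcs. So $\liminf\mathbf E\,\overline{|M_t|}\ge c_1/2$. On the other hand, Lemma 4 gives $\lim\mathbf E\,\overline{M_t}\le3c_1/8$. Since $\mathbf 1\{M_t<0\}\ge(|M_t|-M_t)/2$, the expected fraction of negative predictions is at least $c_1/16-o(1)$. Each of them adds $\mu_t\ge c_1/8$ to the error at its site. Take $c=c_1^2/128$. ∎

## 6 Discussion

With a universal kernel, the marginals of a CRF are correct on average given the window (Lemma 4). Consistency requires them to be correct for typical individual inputs. On a chain the loss enforces this. On a grid, a mixture of two phases can be imitated by choosing one phase for some inputs and the other phase for the rest.

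All our counterexamples are positive sources, so Theorem 3 applies to them. On the same data and with the same kernel, the tree-reweighted CRF approaches the Bayes error and the exact CRF does not. Altun et al. [2004] mention tree-based approximations as a remedy for intractable partition functions. These results give a statistical reason to use them even when exact inference is available.

Several questions remain. Our negative results fix the window before the grid grows, use strong couplings, and give no bound on the grid size at which the effect appears. We have not treated edge potentials that depend on the input. We also do not know whether the exact CRF can be inconsistent in the plane when the inputs are i.i.d.
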